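# Krylov-ATOMO: Near-optimal Unbiased Sparsification via √(ns) Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-ATOMO compresses a matrix to an unbiased estimate of rank $s$ with the least possible variance, but it starts from a full singular value decomposition. We ask how many matrix–vector products this variance really requires. For an $m\times n$ matrix with $m\ge n$, the answer is $\sqrt{ns}$, up to one logarithmic factor. We give an algorithm that uses $O(\sqrt{ns}/\varepsilon^2)$ products, is exactly unbiased, and has variance within a factor $1+\varepsilon$ of the optimum on every input. Conversely, any constant factor requires $\Omega(\sqrt{ns}/\log(en/s))$ products, even with adaptive queries on both sides of the matrix. More generally, the best factor achievable with $q$ products in $r$ rounds is $1+ns/q^2+n/(qr)$ up to logarithmic factors, once $r$ and $q/s$ exceed a constant.

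## 1 Introduction

When a model is trained on many machines, exchanging gradients can take longer than computing them. The gradient of a layer is a matrix, so one remedy is to send a low-rank substitute. An unbiased substitute is especially convenient, since the usual analysis of stochastic gradient descent then applies with a larger variance.

Spectral-ATOMO, due to Wang et al. [1], builds such a substitute by sampling singular components with variance-minimizing probabilities. Its variance is now known to be the smallest among all unbiased estimators of rank at most $s$ [2, 3]. However, every nonzero singular component must have some chance of being sampled, so the method computes all of them.

This expense motivated PowerSGD [6], which touches the gradient only through a few matrix–vector products and gives up unbiasedness. A biased rank-$s$ approximation with near-optimal Frobenius error takes $O(s)$ products [7], while the full SVD takes $n$. It is natural to ask where unbiased approximation lies between the two.

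**Our Contributions.** We show that it lies at their geometric mean. We present Krylov-ATOMO, which comes within $1+\varepsilon$ of the variance of Spectral-ATOMO using $O(\sqrt{ns}/\varepsilon^2)$ products. It makes no assumption on the spectrum, has no bias, and never exceeds rank $s$.

We then prove a lower bound that matches this up to one logarithm for constant $\varepsilon$. It holds even if the output has arbitrary rank or a small bias. Both bounds extend to a limited number of rounds. In particular, an unbiased rank-$s$ method that runs a constant number of power iterations needs $\Omega(n)$ products to come within a constant factor of Spectral-ATOMO.

**Relation to Prior Work.** Optimal unbiased low-rank estimators are constructed in [1, 2, 3] and developed further in [4, 5]. These constructions start from a full decomposition. Estimators based on random or complementary projections [6, 8, 9] do not come with a guarantee relative to the optimal variance of each input. To our knowledge, no constant-factor guarantee was known with $o(n)$ products, and no lower bound beyond $\Omega(s)$.

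Our algorithm is closest to work on estimating the nuclear norm with $\widetilde O(\sqrt n)$ products [10, 11]. We borrow its idea of balancing deflation against polynomial degree. Deflation before sampling also underlies Hutch++ [12], and balancing the two factors of a random rank-one estimate appears in [13]. Our task adds two requirements. First, the estimate of the entire matrix must be exactly unbiased. Second, the error must be measured against the optimal variance, which can be far smaller than the squared norm of the input.

Our lower bound follows Braverman et al. [14] in choosing a random matrix whose conditional law keeps its form after each query. They use the Wishart ensemble. We use the heavy-tailed ensemble of Hua [17, 18], together with a Cramér–Rao argument. Lower bounds for ordinary low-rank approximation [15, 16] cannot give our result, because at constant accuracy that problem takes only $\widetilde O(s)$ products.

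## 2 Problem Setup

Let $X\in\mathbb R^{m\times n}$, with $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$, and fix an integer $1\le s\le n$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change from line to line. A Gaussian matrix has independent $N(0,1)$ entries.

If $\operatorname{rank}X>s$, Spectral-ATOMO keeps the $i$-th singular component with probability $p_i=\min\{1,\sigma_i/\theta_0\}$, where $\theta_0$ is determined by $\sum_ip_i=s$. It divides each retained component by $p_i$. The resulting variance is
$$\mathrm{OPT}_s(X)=\sum_i\sigma_i(\theta_0-\sigma_i)_+ .$$
If $\operatorname{rank}X\le s$, it returns $X$ and $\mathrm{OPT}_s(X)=0$. The choices can be coupled so that at most $s$ components are kept, without changing the variance, and no unbiased estimator of rank at most $s$ does better [2, 3]. We denote this coupled estimator by $\mathrm{Atomo}_s(X)$.

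**Definition 1.** A *$(q,r)$-algorithm* is a randomized algorithm that accesses $X$ through at most $q$ products $Xv$ or $X^Tu$, made in at most $r$ rounds. The vectors of a round may depend on the answers in earlier rounds. The algorithm has *ratio* $\rho$ if, for every $X$, its output satisfies
$$\mathbb E\|\widehat X-X\|_F^2\le\rho\,\mathrm{OPT}_s(X).$$

We assume exact arithmetic. Our question is: *what is the smallest ratio of an unbiased $(q,r)$-algorithm whose output has rank at most $s$?* Since $n$ products reveal $X$, we take $q\le n$. The answer is governed by
$$\Lambda=\max\Big\{\frac{ns}{q^2},\ \frac{n}{qr}\Big\}.$$

## 3 Krylov-ATOMO: Deflation and Square-root Probing

We will build an explicit unbiased estimate $Y$ of moderate rank and return $\widehat X=\mathrm{Atomo}_s(Y)$. Then
$$\mathbb E\|\widehat X-X\|_F^2=\mathbb E\|Y-X\|_F^2+\mathbb E\,\mathrm{OPT}_s(Y).\tag{1}$$
To control the last term we use the Lagrange dual of the ATOMO problem. Define
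$$h_\theta(\sigma)=\theta^2-(\theta-\sigma)_+^2,\qquad \Phi_\theta(X)=\sum_ih_\theta(\sigma_i),\qquad t=\sum_{i>2s}\sigma_i .$$

**Lemma 1.** *We have $\mathrm{OPT}_s(X)=\max_{\theta\ge0}\{\Phi_\theta(X)-s\theta^2\}$ and*
$$t^2/(2s)\le \mathrm{OPT}_s(X)\le\|X\|_*^2/s.$$
*Suppose that $t>0$, $D\ge0$, and $\Phi_\theta(Y)\le\Phi_\theta(X)+2\theta D+D'$ for all $\theta\ge0$. Then*
$$\mathrm{OPT}_s(Y)\le(1+4D/t+2D^2/t^2)\,\mathrm{OPT}_s(X)+D'.$$

We first subtract a low-rank approximation from $X$, leaving a residual $R$. The task is then to estimate $R$ without inflating its nuclear norm.

The usual probe $Rgg^T$, with $g$ Gaussian, has norm about $\sqrt n\|R\|_F$, which can be much too large. A better probe is $(Ag)(Bg)^T$, where $R=AB$ and both factors carry the square roots of the singular values of $R$. Its norm is about $\|R\|_*$. We approximate these factors by polynomials, and remove the resulting bias by applying the usual probe to the small remainder.

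**Lemma 2.** *For every $d\ge1$ there are an odd polynomial $\alpha$ and an even polynomial $\beta$, both of degree at most $d$, such that on $[-1,1]$*
$$|\alpha(x)|,|\beta(x)|\le\min\{1,\sqrt{|x|}+C/\sqrt d\},\quad |\alpha(x)|\le C\sqrt{|x|},\quad |x-\alpha(x)\beta(x)|\le C\sqrt{|x|/d}.$$

Given an SVD $R=\sum_{i=1}^n\lambda_iu_iv_i^T$ and a scale $L>0$, put
$$A=\sqrt L\sum_i\alpha(\lambda_i/L)u_iv_i^T,\qquad B=\sqrt L\sum_i\beta(\lambda_i/L)v_iv_i^T,\qquad \Gamma=R-AB.$$
This SVD is never computed. By parity, $Ag$, $Bg$ and $\Gamma g$ are linear combinations of $g,Rg,R^TRg,\dots$, and all three can be obtained with $2d$ products.

> **Algorithm 1: Krylov-ATOMO**
>
> **Input:** integers $4s\le\ell\le k\le n/2$, $\ b\ge s$, and $1\le d\le k/64$.
>
> 1. Draw an $n\times2k$ Gaussian $\Omega$, and let $P$ project onto the range of $X\Omega$. Let $Z$ be the rank-$\ell$ truncated SVD of $PX$, and let $R=X-Z$.
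> 2. Draw an $n\times k$ Gaussian $\Omega'$ and set $L=2\|R\Omega'\|_2/\sqrt k$.
> 3. Draw an $n\times b$ Gaussian $G$ and set $\widehat R=\frac1b\big[(AG)(BG)^T+(\Gamma G)G^T\big]$. If $L=0$, set $\widehat R=0$.
> 4. Return $\mathrm{Atomo}_s(Y)$, where $Y=Z+\widehat R$.

The algorithm makes at most $5k+2db$ products in $3+2d$ rounds. The matrix $Y$ is available in factored form and has rank at most $\ell+2b$.

The next lemma shows that inexact deflation costs little. Let $\delta=\|X-PX\|_2$ and $N=\|R\|_*$.

**Lemma 3.** *We have $\mathbb E\delta^2\le Ct^2/k^2$, $\ \|R\|_2\le\delta+2t/\ell$, and $N\le t+3\ell\delta$. For every matrix $W$ and every $\theta\ge0$,*
$$\Phi_\theta(Z+W)\le\Phi_\theta(X)+2\theta\big(\|W\|_*-N+2\ell\delta\big)+\|R\|_F^2 .$$

The following lemma describes the probe. Its expectations include the rare event $L<\|R\|_2$, on which the polynomials are evaluated outside $[-1,1]$.

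**Lemma 4.** *Fix $R$, and let $L_0=\|R\|_2+N/k$ and $w_0=nL_0/d$. Then $\mathbb E\widehat R=R$, and*
$$\mathbb E\|\widehat R-R\|_F^2\le C(N^2+Nw_0)/b,\qquad \mathbb E\big(\|\widehat R\|_*-N\big)_+^2\le CNw_0 .$$

These lemmas, proved in Appendix A, give our upper bound.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds whenever $C_0s\le q\le n$ and $r\ge C_0$. With suitable parameters, Algorithm 1 is an unbiased $(q,r)$-algorithm with output of rank at most $s$ and ratio*
$$\rho\le1+C(\Lambda^{1/4}+\Lambda).$$

*Proof.* Unbiasedness follows from Lemma 4. If $t=0$, then $R=0$ almost surely and the output is $\mathrm{Atomo}_s(X)$. Assume that $t>0$, and put $\eta=n/(\ell d)$.

Lemma 3 gives $\mathbb EN^2\le Ct^2$ and $\mathbb EL_0^2\le Ct^2/\ell^2$. Hence
$$\mathbb E[Nw_0]\le C\eta t^2,\qquad \mathbb E\|R\|_F^2\le\mathbb E[NL_0]\le Ct^2/\ell.$$
By Lemma 3, we may apply Lemma 1 with $D=(\|\widehat R\|_*-N)_++2\ell\delta$ and $D'=\|R\|_F^2$. By Lemma 4,
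$$\mathbb ED^2\le Ct^2(\eta+\ell^2/k^2),\qquad\mathbb E\|Y-X\|_F^2\le C(1+\eta)t^2/b.$$
Substituting in (1) and using $t^2\le2s\,\mathrm{OPT}_s(X)$, we get
$$\rho\le1+C\Big(\frac\ell k+\frac s\ell+\frac sb+\sqrt\eta+\eta\Big).\tag{2}$$

Let $\mu=\min\{r,q/s\}$ and $\varepsilon=\min\{1,\Lambda^{1/4}\}$. Since $\Lambda=n/(q\mu)\ge1/\mu$, we have $\varepsilon\ge\mu^{-1/4}$. Choose
$$k=\lfloor q/10\rfloor,\quad \ell=\lceil\varepsilon k\rceil,\quad b=\lceil s/\varepsilon\rceil,\quad d=\lfloor\varepsilon\mu/1000\rfloor.$$
For large $C_0$, these are valid inputs and respect both budgets. The three fractions in (2) are $O(\varepsilon)$, and $\eta\le C\Lambda/\varepsilon^2$. ∎

## 4 Lower Bounds: Querying a Matrix Cauchy Ensemble

For $\nu>0$, let $\mathcal H(n,\nu)$ be the law on real symmetric $n\times n$ matrices with density
$$\pi(H)\propto\det(I+H^2)^{-(n+\nu)/2}.$$
It is invariant under orthogonal conjugation. The gradient of $-\log\pi$ is $(n+\nu)F$, where
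$$F=H(I+H^2)^{-1},\qquad \|F\|_2\le1/2.$$
An unbiased estimate of $H$ must correlate with $F$ as strongly as $H$ does. We will show that queries reveal little about $F$, so the estimate can achieve this correlation only by being large.

We begin with a version of Hua's classical calculation [17, 18].

**Lemma 6.** *Let $H\sim\mathcal H(n,\nu)$, let $V$ be a fixed $n\times k$ matrix with orthonormal columns, where $k<n$, and let $T=V^THV$. On its linear space of possible values, $HV$ has density proportional to*
$$\det(I+T^2)^{(\nu+k-1)/2}\,\det(I+V^TH^2V)^{-(n+2\nu+k-1)/2}.\tag{3}$$
*Moreover, $H$ differs by a matrix of rank at most $4k$ from $\operatorname{diag}(0,M_0)$, where $M_0\sim\mathcal H(n-k,\nu+k)$.*

For the rest of this section, let $1\le q\le n/16$, $\ \nu=q+2$, and $H\sim\mathcal H(n,\nu)$.

**Lemma 7.** *We have*
$$\mathbb E\langle F,H\rangle\ge n/4,\qquad \mathbb E\|H\|_F^2\le Cn^2/q,\qquad\mathbb E\|H\|_*^2\le Cn^2\log^2(en/q).$$

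Now run a $(q,r)$-algorithm on $H$. Let $V$ be an orthonormal basis of the vectors queried so far. We measure progress by
$$J=V(I+V^TH^2V)^{-1}V^T,$$
which is initially zero. Let $S$ be the conditional expectation of $F$ given the algorithm's random seed and the answers so far.

**Lemma 8.** *We have $\|S\|_2\le2\|J\|_2^{1/2}+2q/n$ and $\|S\|_F\le2(\operatorname{tr}J)^{1/2}+2q^{3/2}/n$.*

The main step is that no choice of queries makes $J$ grow quickly.

**Lemma 9.** *Suppose a round adds $b$ columns to $V$ and changes $J$ to $J'$. Then $J'-J$ is positive semidefinite and has rank at most $b$. Conditionally on the past, $\mathbb E\|J'-J\|_2\le Cq/n$.*

These lemmas are proved in Appendix B. They lead to the following theorem.

**Theorem 10.** *There is an absolute constant $c_0>0$ such that, for $1\le q\le c_0n$, the ratio $\rho$ of any unbiased $(q,r)$-algorithm obeys the following bounds.*

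1. *With no restriction on the rank of the output, $\ \rho\ge c\,\dfrac{ns}{q^2\log^2(en/q)}$.*
2. *If the output has rank at most $s$, then $\ \rho\ge c\,\dfrac{\Lambda}{\log^2(en/q)}$.*

*Both bounds remain true if unbiasedness is relaxed to $\|\mathbb E\widehat X-X\|_*\le c_0\|X\|_*/\log(en/q)$.*

*Proof.* Let $X$ be $H$ padded with zero rows, and let $\widehat H$ be the top $n\times n$ block of the output. A product on either side of $X$ amounts to one product with $H$. By Lemma 7 and $\|F\|_2\le1/2$, even the relaxed hypothesis gives $\mathbb E\langle F,\widehat H\rangle\ge n/8$ when $c_0$ is small.

Summing Lemma 9 over the rounds gives $\mathbb E\operatorname{tr}J\le Cq^2/n$ and $\mathbb E\|J\|_2\le Cqr/n$ at the end of the run. By Lemma 8,
$$\mathbb E\|S\|_F^2\le Cq^2/n,\qquad\mathbb E\|S\|_2^2\le Cqr/n.$$
The output is determined by the seed and the answers, so
$$\mathbb E\langle F,\widehat H\rangle=\mathbb E\langle S,\widehat H\rangle\le\frac{Cq}{\sqrt n}\big(\mathbb E\|\widehat H\|_F^2\big)^{1/2}.\tag{4}$$
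Thus $\mathbb E\|\widehat H\|_F^2\ge cn^3/q^2$. If the rank is at most $s$, then also $\langle S,\widehat H\rangle\le\sqrt s\|S\|_2\|\widehat H\|_F$. The two estimates together give $\mathbb E\|\widehat H\|_F^2\ge cn^2\Lambda/s$.

On the other hand, Lemmas 1 and 7 give
$$\mathbb E\|\widehat H\|_F^2\le Cn^2/q+C\rho\,n^2\log^2(en/q)/s .$$
For small $c_0$, the term $Cn^2/q$ is at most half of either lower bound. Rearranging proves both claims. ∎

Theorems 5 and 10 together answer the question of Section 2.

**Corollary 11.** *Consider unbiased algorithms with output of rank at most $s$ that use at most $r$ rounds. For $0<\varepsilon\le1$, ratio $1+\varepsilon$ is achievable with*
$$O\Big(\frac{\sqrt{ns}}{\varepsilon^2}+\frac{n}{\varepsilon^4r}\Big)$$
*products. Any fixed constant ratio requires*
$$\Omega\Big(\frac{\sqrt{ns}}{\log(en/s)}+\frac{n}{r\log^2(er)}\Big)$$
*products. When rounds are unrestricted, the second term is omitted from both bounds.*

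*Proof.* For the upper bound, make $\Lambda\le c\varepsilon^4$ in Theorem 5. If the stated budget exceeds $n$, read $X$ in one round instead. For the lower bound, we may assume $q\le c_0n$. With $y=n/q$, Theorem 10 gives $y/\log(ey)=O(\sqrt{n/s})$ and $y/\log^2(ey)=O(r)$. Solving for $y$ gives the claim. ∎

## 5 Relation to PowerSGD and Multilevel Estimators

### 5.1 Few power iterations

A natural way to remove the bias of PowerSGD is to add a random projection of its residual and recompress. Corollary 11 rules out every such repair with a constant number of rounds: a constant ratio would need $\Omega(n)$ products. Reaching $O(\sqrt{ns})$ products takes $\widetilde\Omega(\sqrt{n/s})$ rounds, so the long Krylov sequence in Algorithm 1 is necessary. These are worst-case statements about a single matrix. They do not address warm starts or error feedback across training steps.

### 5.2 Budgets that hold on average

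The sparsity budget in [1] is imposed in expectation. The first part of Theorem 10 covers that setting, since it does not restrict the rank. One could also impose the budget on products in expectation. The barrier survives either relaxation, but not both together.

**Proposition 12.**

1. *An unbiased algorithm with constant ratio, whose output always has rank at most $s$, makes $\Omega(\sqrt{ns}/\log^3n)$ products in expectation on some input.*
2. *There is an unbiased algorithm with ratio $O(\log(en/s))$ whose expected rank and expected number of products are both $O(s)$.*

The second part is an application of randomized telescoping [19], which was used for gradient compression in [20]. That estimator occasionally reads the whole matrix and can then return an output of full rank. The proofs are in Appendix C.

## 6 Conclusion

Nearly optimal unbiased compression to rank $s$ does not need a full SVD, but it costs polynomially more products than biased compression. The number of products is $\sqrt{ns}$, up to one logarithm.

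That logarithm comes from the bound on the nuclear norm of the hard instance, and we have not removed it. We also do not claim that the dependence on $\varepsilon$ is optimal. Our results are theoretical, and the behavior of Krylov-ATOMO in finite precision and in actual training remains to be tested.

## A Proof of results in Section 3

We use the following standard facts. The first three follow from the Gaussian estimates in [7, Section 10], and the fourth is [7, Theorem 9.1]. Here $M$ is fixed and $G$ is a $p\times b$ Gaussian matrix.

- **(G1)** $\mathbb E\|MG\|_2^2\le C(\|M\|_F^2+b\|M\|_2^2)$.
- **(G2)** If $p\ge\max\{2b,8\}$, then $\mathbb E\|G^\dagger\|_2^2\le C/p$.
- **(G3)** $\Pr\big(\|MG\|_F>\sqrt b\|M\|_F+u\|M\|_2\big)\le e^{-u^2/2}$ for $u\ge0$.
- **(G4)** In Step 1, write $\Omega$ in the right singular basis of $X$. Let $\Omega_1$ be its first $k$ rows, let $\Omega_2$ be the rest, and let $\Sigma_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. Almost surely, $\|X-PX\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2$ in both the spectral and Frobenius norms.

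### A.1 Proof of Lemma 1

Let $\psi(\theta)=\Phi_\theta(X)-s\theta^2$. Then
$$\psi'(\theta)=2\Big(\sum_i\min\{\sigma_i,\theta\}-s\theta\Big),$$
and $\psi'(\theta)/\theta$ is nonincreasing. If $\operatorname{rank}X\le s$, the maximum is $\psi(0)=0$. Otherwise it is attained at $\theta_0$. The identity $h_\theta(\sigma)=\theta\min\{\sigma,\theta\}+\sigma(\theta-\sigma)_+$ shows that $\psi(\theta_0)=\mathrm{OPT}_s(X)$. Since $h_\theta(\sigma)\le2\theta\sigma$, this value is at most $\|X\|_*^2/s$.

Suppose $t>0$. For $i>2s$ we have $p_i\le1/2$, so $\sigma_i=p_i\theta_0\le\theta_0/2$. Hence $t\le s\theta_0$ and
$$\mathrm{OPT}_s(X)\ge t\theta_0/2\ge t^2/(2s).$$

For $\theta\ge\theta_0$,
$$\sum_{i\le2s}\min\{\sigma_i,\theta\}\le\frac\theta{\theta_0}\sum_{i\le2s}\min\{\sigma_i,\theta_0\}=\frac{\theta}{\theta_0}(s\theta_0-t).$$
It follows that $\psi'(\theta)\le-2(t/\theta_0)(\theta-\theta_0)$, and so $\psi(\theta)\le\psi(\theta_0)-(t/\theta_0)(\theta-\theta_0)^2$ in this range. For $\theta\le\theta_0$ we use $\psi(\theta)\le\psi(\theta_0)$. Therefore
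$$\max_\theta\{\psi(\theta)+2\theta D\}\le\psi(\theta_0)+2\theta_0D+\theta_0D^2/t.$$
Substituting $\theta_0\le2\,\mathrm{OPT}_s(X)/t$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $f(x)=\operatorname{sign}(x)\sqrt{|x|}$ and $g(x)=\sqrt{|x|}$. Define $\alpha(\cos\phi)$ and $\beta(\cos\phi)$ to be the degree-$d$ Fejér means of $f(\cos\phi)$ and $g(\cos\phi)$. They are polynomials of the required degree and parity.

The Fejér kernel is a probability density on $[-\pi,\pi]$, bounded by $C\min\{d,1/(d\phi^2)\}$. Its integral against $|\phi|^{1/2}$ is therefore at most $C/\sqrt d$. Both functions being averaged are bounded by 1 and are Hölder continuous with exponent $1/2$. Thus $|\alpha|,|\beta|\le1$ and $|\alpha-f|,|\beta-g|\le C/\sqrt d$.

Averaging preserves the Hölder constant in $\phi$. Since $\alpha(0)=0$ and $|\phi-\pi/2|\le\frac\pi2|\cos\phi|$ on $[0,\pi]$, we get $|\alpha(x)|\le C\sqrt{|x|}$. The last bound follows from
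$$x-\alpha\beta=(f-\alpha)g+\alpha(g-\beta).\qquad∎$$

### A.3 Proof of Lemma 3

For $j\ge4s$ we have $\sigma_j\le t/(j-2s)\le2t/j$. Thus $\|\Sigma_2\|_2\le2t/k$ and $\|\Sigma_2\|_F^2\le2t^2/k$. The matrices $\Omega_1$ and $\Omega_2$ are independent, so (G4), (G1) and (G2) give $\mathbb E\delta^2\le Ct^2/k^2$. Also,
$$\|R\|_2\le\delta+\sigma_{\ell+1}(PX)\le\delta+2t/\ell.$$

Let $P_Z$ and $Q$ project onto the column and row spaces of $Z$. Then $P_ZX=P_ZPX=Z$ and $PXQ=Z$. Hence $P_ZR=0$ and $RQ=(X-PX)Q$, which gives $\|RQ\|_*\le\ell\delta$.

Put $R'=R(I-Q)$ and $X'=Z+R'=X-RQ$. The matrices $Z$ and $R'$ have orthogonal column spaces and orthogonal row spaces. So the nonzero singular values of $X'$ are those of $Z$ together with those of $R'$. Weyl's inequality gives $\|Z\|_*\ge\sum_{i\le\ell}\sigma_i-\ell\delta$. Consequently,
$$\|R'\|_*=\|X'\|_*-\|Z\|_*\le t+2\ell\delta,$$
and $N\le t+3\ell\delta$.

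The function $h_\theta$ is $2\theta$-Lipschitz. By Mirsky's inequality, $\Phi_\theta$ is $2\theta$-Lipschitz in the nuclear norm. Therefore
$$\Phi_\theta(Z+W)\le\Phi_\theta(X')-\Phi_\theta(R')+2\theta\|W\|_*,\qquad \Phi_\theta(X')\le\Phi_\theta(X)+2\theta\ell\delta.$$
Finally, $h_\theta(\sigma)\ge2\theta\sigma-\sigma^2$ gives $\Phi_\theta(R')\ge2\theta(N-\ell\delta)-\|R\|_F^2$. Combining these inequalities proves the lemma. ∎

### A.4 Proof of Lemma 4

We may assume $R\ne0$, so that $L>0$ almost surely. By (G1) and $\|R\|_F^2\le N\|R\|_2$, we have $\mathbb EL^2\le CL_0^2$.

Define $\Xi=1$ if $L\ge\|R\|_2$, and $\Xi=(2\|R\|_2/L)^{2d}$ otherwise. The variable $\chi=\|v_1^T\Omega'\|^2$ is chi-squared with $k$ degrees of freedom, and $L\ge2\|R\|_2\sqrt{\chi/k}$. So $\Xi>1$ implies both $\chi<k/4$ and $\Xi\le(k/\chi)^d$.

Let $j=\lfloor k/4\rfloor\ge4d$. Since $\mathbb E\chi^{-j}=\prod_{i=1}^j(k-2i)^{-1}\le(2/k)^j$,
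$$\mathbb E[\Xi^4\mathbf 1_{\Xi>1}]\le4^{4d-j}\,\mathbb E(k/\chi)^j\le2^{8d-j}\le2^{1-k/8}.$$
Put $w=nL/d$, and note that $w\le w_0$ when $\Xi>1$. We obtain
$$\mathbb E\,\Xi^4\le C,\qquad\mathbb E[\Xi^4w]\le Cw_0,\qquad\mathbb E(\Xi^2-1)^2\le C/k.\tag{5}$$

Now condition on $L$. A polynomial $p$ of degree at most $2d$ satisfies $|p(x)|\le(2|x|)^{2d}\max_{[-1,1]}|p|$ for $|x|\ge1$. Thus the bounds of Lemma 2 hold at every $\lambda_i/L$ after multiplication by $\Xi$. Since $L\le w$, they give
$$\|A\|_F,\|B\|_F\le\Xi(\sqrt N+C\sqrt w),\qquad\|A\|_2,\|B\|_2\le\Xi\sqrt w,$$
$$\|A\|_F\le C\Xi\sqrt N,\qquad\sqrt n\,\|\Gamma\|_F\le C\Xi\sqrt{Nw}.$$

The matrix $\widehat R$ averages $b$ independent copies of $(Ag)(Bg)^T+(\Gamma g)g^T$, whose mean is $AB+\Gamma=R$. For fixed $M,M'$ we have $\mathbb E\|Mg\|^2\|M'g\|^2\le3\|M\|_F^2\|M'\|_F^2$. So the conditional variance of $\widehat R$ is at most $C\Xi^4(N^2+Nw)/b$, and (5) gives the first bound.

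For the second, let $x=\|AG\|_F/\sqrt b$, $\ y=\|BG\|_F/\sqrt b$, and $z=\|\Gamma G\|_F\|G\|_F/b$. Then $\|\widehat R\|_*\le xy+z$. By (G3), there is a random variable $\zeta\ge1$ with $\mathbb E[\zeta^4\mid L]\le C$ such that
$$x,y\le\Xi(\sqrt N+\zeta\sqrt w),\qquad x\le\Xi\zeta\sqrt N,\qquad z\le\Xi\zeta^2\sqrt{Nw}.$$
In $xy\le\Xi(x\sqrt N+x\zeta\sqrt w)$, use the first bound on $x$ in the first term and the second bound in the second. This gives
$$\|\widehat R\|_*-N\le(\Xi^2-1)N+3\Xi^2\zeta^2\sqrt{Nw}.$$
By (5), the right side has second moment at most $C(N^2/k+Nw_0)$. Since $N/k\le w_0$, the lemma follows. ∎

## B Proof of results in Section 4

### B.1 Proof of Lemma 6

By invariance, take $V$ to be the first $k$ coordinate vectors, and write $H=\begin{pmatrix}T&B^T\\B&M\end{pmatrix}$. Set
$$M_1=BT(I+T^2)^{-1}B^T,\qquad D=I+B(I+T^2)^{-1}B^T.$$
The Schur complement of $T-iI$ in $H-iI$ is $M-M_1-iD$. Substitute $M=M_1+D^{1/2}M_0D^{1/2}$. Since $\det(I+H^2)=|\det(H-iI)|^2$,
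$$\det(I+H^2)=\det(I+T^2)\,(\det D)^2\,\det(I+M_0^2).$$
The substitution has Jacobian $(\det D)^{(n-k+1)/2}$. Hence $M_0\sim\mathcal H(n-k,\nu+k)$, and $(T,B)$ has density proportional to
$$\det(I+T^2)^{-(n+\nu)/2}(\det D)^{-(n+2\nu+k-1)/2}.$$
This equals (3), because $\det D=\det(I+T^2+B^TB)/\det(I+T^2)$.

For $k=1$, put $B_0=B/\sqrt{1+T^2}$. Then $T\in\mathbb R$ and $B_0\in\mathbb R^{n-1}$ are independent, with densities proportional to
$$(1+T^2)^{-(\nu+1)/2}\quad\text{and}\quad(1+\|B_0\|^2)^{-(n+2\nu)/2}.\tag{6}$$
Both are integrable, so induction on $n$ also shows that $\pi$ can be normalized.

Finally, if $B^Tx=0$, then $M_1x=0$ and $D^{1/2}x=x$. The quadratic form of $H-\operatorname{diag}(0,M_0)$ therefore vanishes on a subspace of codimension at most $2k$. Its rank is at most $4k$. ∎

### B.2 Proof of Lemma 7

The integral of $\det(I+\tau^2H^2)^{-(n+\nu)/2}$ over symmetric $H$ is proportional to $\tau^{-n(n+1)/2}$. Differentiating at $\tau=1$ gives
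$$\mathbb E\langle F,H\rangle=\frac{n(n+1)}{2(n+\nu)}\ge\frac n4.$$

The densities in (6) are scaled Student densities, with $\mathbb ET^2=1/(\nu-2)$ and $\mathbb E\|B_0\|^2=(n-1)/(2\nu-1)$. Also $\|He_1\|^2=T^2+(1+T^2)\|B_0\|^2$. Summing over columns gives
$$\mathbb E\|H\|_F^2\le3n^2/\nu\qquad\text{for all }n\ge1,\ \nu\ge3.\tag{7}$$

For $j\ge5$, apply Lemma 6 with $k=\lfloor j/5\rfloor$. By the Eckart–Young theorem,
$$k\,\sigma_j(H)^2\le\sum_{i>4k}\sigma_i(H)^2\le\|M_0\|_F^2.$$
Applying (7) to $M_0$ gives $\mathbb E\sigma_j(H)^2\le Cn^2/(j(j+\nu))$. For $j<5$, the same bound follows directly from (7). Minkowski's inequality now yields
$$\big(\mathbb E\|H\|_*^2\big)^{1/2}\le Cn\sum_{j=1}^n\frac1{\sqrt{j(j+\nu)}}\le Cn\log(en/q).\qquad∎$$

### B.3 Proof of Lemma 8

Fix the seed. Given the answers so far, $H$ has density proportional to $\pi$ on the affine space of symmetric matrices consistent with them. This follows by induction on the rounds: given the past, the next queries are fixed, and their answers restrict the density to a smaller affine space. We may therefore compute conditional laws as though $V$ had been fixed in advance.

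Let $V$ have $k\le q$ columns, and let $V_\perp$ complete it to an orthogonal matrix. The function
$$p(H)=\int\pi(H+V_\perp MV_\perp^T)\,dM,$$
where $M$ ranges over symmetric matrices, is proportional to (3). We have $\nabla\pi=-(n+\nu)F\pi$ with $F$ bounded, so we may differentiate under the integral. This gives $\nabla\log p=-(n+\nu)S$. Differentiating (3), we find
$$S=\frac{n+2\nu+k-1}{2(n+\nu)}(HJ+JH)-\frac{\nu+k-1}{n+\nu}\,VT(I+T^2)^{-1}V^T.$$
The first coefficient is at most 1, and $(HJ)^T(HJ)=JH^2J\preceq J$. The second term has rank at most $q$ and spectral norm at most $2q/n$. Both bounds follow. ∎

### B.4 Proof of Lemma 9

Condition on the past, as in B.3, and assume $b\ge1$. Let $V'=[V,W]$ be the enlarged orthonormal basis, with $k+b\le q$ columns. The columns of $V$, $HV$ and $W$ are now fixed. Choose a subspace of dimension $2q$ containing them all. Let $\Pi$ be its projector, and let $U$ be an orthonormal basis of its orthogonal complement.

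Condition further on $\Pi HW$. The only unknown part of $HV'$ is then $K=U^THW\in\mathbb R^{(n-2q)\times b}$. The matrix $V'^THV'$ is fixed, and
$$I+V'^TH^2V'=A+\operatorname{diag}(0,K^TK),\qquad A:=I+V'^TH\Pi HV'\succeq I.$$
Here $A$ is fixed, and its leading block is $A_{11}=I+V^TH^2V$. Put
$$\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad\Theta=\begin{pmatrix}-A_{11}^{-1}A_{12}\\I\end{pmatrix},\qquad K_0=K\Sigma^{-1/2}.$$
Block inversion gives
$$J'-J=V'\Theta(\Sigma+K^TK)^{-1}\Theta^TV'^T,$$
which is positive semidefinite of rank at most $b$. The same inversion formula applied to $A$ gives $\Theta\Sigma^{-1}\Theta^T\preceq A^{-1}\preceq I$. Hence
$$\|J'-J\|_2\le\|(I+K_0^TK_0)^{-1}\|_2.\tag{8}$$

By (3), the conditional density of $K_0$ is proportional to
$$\det(I+K_0^TK_0)^{-(n+2\nu+k+b-1)/2}.$$
In particular, it depends on the past only through $k$ and $b$.

To identify this law, let $G_1$ and $G_2$ be independent Gaussian matrices of sizes $(n-2q)\times b$ and $p\times b$, where $p=2\nu+2q+k+b-1\le8q$. The Wishart matrix $\Psi=G_2^TG_2$ has density proportional to $(\det\Psi)^{(p-b-1)/2}e^{-\operatorname{tr}\Psi/2}$. Given $\Psi$, the density of $G_1\Psi^{-1/2}$ at $K_0$ is proportional to $(\det\Psi)^{(n-2q)/2}e^{-\operatorname{tr}(\Psi K_0^TK_0)/2}$. Integrating out $\Psi$ gives a multiple of $\det(I+K_0^TK_0)^{-(p+n-2q)/2}$.

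So $K_0$ has the law of $G_1\Psi^{-1/2}$. By (8), (G1) and (G2),
$$\mathbb E\|J'-J\|_2\le\mathbb E\|G_2\|_2^2\;\mathbb E\|G_1^\dagger\|_2^2\le Cq/n.\qquad∎$$

## C Proof of Proposition 12

**Part 1.** Constants here may depend on the ratio, and $n$ is large. Set $q=\lfloor c_1\sqrt{ns}/\log n\rfloor$ for a small constant $c_1$, and use the input from Theorem 10. Lemmas 1 and 7 give $\mathbb E\|\widehat H\|_F^2\le Cn^2\log^2n/s$ and $\mathbb E\langle F,\widehat H\rangle\ge n/4$.

Let $Q$ be the number of products made. Apply (4) to the algorithm that stops and returns zero rather than exceed $q$ products. For small $c_1$, this shows that $\mathbb E[\langle F,\widehat H\rangle\mathbf 1_{Q\le q}]\le n/8$. Since $|\langle F,\widehat H\rangle|\le\sqrt s\|\widehat H\|_F$, the Cauchy–Schwarz and Markov inequalities give
$$n/8\le\mathbb E[\langle F,\widehat H\rangle\mathbf 1_{Q>q}]\le Cn\log n\,\sqrt{\mathbb EQ/q}.$$
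Hence $\mathbb EQ\ge cq/\log^2n$.

**Part 2.** Let $k_j=2^{j+2}s$, and let $h$ be the first index with $2k_h\ge n$. For $0\le j<h$, let $Z_j$ be the matrix $PX$ of Step 1 with $k=k_j$. Let $Z_h=X$. Each $Z_j$ has rank $O(k_j)$ and costs $O(k_j)$ products. By (G4) and (G2), $\mathbb E\|X-Z_j\|_F^2\le C\sum_{i>k_j}\sigma_i^2$.

Draw independent Bernoulli variables $\xi_j$ with means $a_j=2^{-j}/h$, and return
$$Z_0+\sum_{j<h}\frac{\xi_j}{a_j}(Z_{j+1}-Z_j),$$
computing only the matrices that appear. The mean telescopes to $X$, and the expected rank and cost are $O(s)$. Since $i\sigma_i\le2t$ for $i\ge4s$, the variance is at most
$$Ch\sum_{j<h}2^j\sum_{i>k_j}\sigma_i^2\le\frac{Ch}s\sum_{i>4s}i\sigma_i^2\le\frac{Cht^2}{s}\le Ch\,\mathrm{OPT}_s(X).$$
As $h=O(\log(en/s))$, this proves the claim. ∎
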